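# Estimation of Autoregressive Language Models: Lost Probability Mass and One-way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic context-free grammar estimated by maximum likelihood loses no probability mass, and its sentences are on average no longer than those of the corpus. We ask whether likelihood gives a similar guarantee for autoregressive language models. We first let models be arbitrary programs, estimated with a sufficiently small inverse-polynomial penalty on program length and average running time. If one-way functions secure against circuits exist, there is an efficiently samplable source on which the estimates, with high probability, run past any given polynomial length. If they do not exist, there is no such source. Assuming one-way functions, we also obtain a single source of finite variance on which the expected length of the estimates diverges as the corpus grows. Under the same assumption, we prove loss of mass for unpenalized estimation of finite-precision recurrent networks. This last result holds for most network sizes, with a corpus that depends on the size.

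## 1 Introduction

A language model is called consistent, or tight, if generation stops with probability one. The conjecture of (Wetherell, 1980) that estimation from data makes a probabilistic context-free grammar (PCFG) consistent was proved for tree banks in (Chaudhuri et al., 1983). For unannotated corpora it was proved under restrictions in (Sánchez and Benedí, 1997) and (Chi and Geman, 1998), and in general in (Nederhof and Satta, 2006). The last proof rests on renormalization: lost mass can be returned to the finite sentences without enlarging the grammar. None of these results assumes that the grammar fits the data well.

Most current language models are autoregressive, computing the distribution of each symbol from the preceding ones. Recurrent networks can be inconsistent, and the property is undecidable for them (Chen et al., 2018). Decoding methods can introduce inconsistency (Welleck et al., 2020). Transformers are always consistent (Du et al., 2023), although limits of consistent models need not be (Cotterell, 2026). These results do not say whether training makes a neural model stop.

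Taken literally, consistency is a weak requirement here. A clock that stops generation beyond the longest training sentence achieves it without lowering the likelihood. Estimated grammars satisfy more: if the corpus has mean length $L$, they reach length $T$ with probability at most $L/T$. It is this quantitative property that we study.

Autoregressive models have known computational limitations (Lin et al., 2021; Kalai et al., 2025), and errors in next-symbol prediction can compound (Ross and Bagnell, 2010; Rohatgi et al., 2025). Such limitations do not by themselves settle our question, since even a very poor model can reproduce sentence lengths. There is also evidence in the opposite direction. An efficient test that distinguishes a model from the data can be turned into a larger model of higher likelihood (Alvarez-Melis et al., 2022; Cao and Vempala, 2025), and length is a very simple test.

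We show that optimizing likelihood can nevertheless force the loss of almost all mass. Our main result concerns estimation over all programs, with a small penalty on length and average running time. There is an efficiently samplable source whose estimates overrun every polynomial horizon, once the inverse-polynomial penalty is small enough and the corpus large enough, if and only if one-way functions exist (Theorem 1). Assuming one-way functions, we also obtain one fixed source on which the expected length of the estimates diverges (Theorem 2). Under the same assumption we treat recurrent networks of most fixed sizes, using a corpus that depends on the size (Theorem 3).

The main difficulty is that an estimate might generate strings unlike anything in the corpus, where likelihood does not constrain it, and stop there. We exclude this with an improvement argument in the spirit of renormalization. The model is made to certify its unusual predictions, using its own code as a subroutine.

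Section 2 fixes notation and Section 3 describes the estimators. Section 4 develops the certification procedure, which is applied in Section 5 to prove the theorems. Section 6 discusses what remains open.

## 2 Preliminaries

Sentences are strings over $\{0,1\}$, and $\#$ is an end marker. A **model** $q$ assigns to each string $u$ a distribution $q(\cdot\,|\,u)$ over $\{0,1,\#\}$. The probability $q(w)$ of a sentence is the product of the conditional probabilities of the symbols of $w\#$. Any remaining mass goes to an extra outcome of infinite length. The **lost mass at horizon** $T$ is

$$\mu_T(q)=1-\sum_{|w|<T}q(w). \tag{1}$$

Thus $q$ is consistent exactly when $\mu_T(q)\to0$.

For distributions $p,q$ we write $A(p,q)=\sum\sqrt{pq}$ and $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2=2-2A(p,q)$. Their total variation distance is at most $h(p,q)$.

A **corpus** is a finite multiset of sentences, and $\widehat E$ denotes the average over it. Suppose it consists of $N$ independent draws from $p$, and consider countably many models with weights satisfying $\sum_q e^{-k(q)}\le1$. With probability at least $1-\delta$, all of them satisfy

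$$1-A(p,q)\ \le\ \frac12\,\widehat E\ln\frac{p(w)}{q(w)}+\frac{k(q)+\ln(1/\delta)}{N}. \tag{2}$$

This follows from Markov's inequality, since the product of $\sqrt{q(w)/p(w)}$ over the corpus has expectation $A(p,q)^N$; see (Barron and Cover, 1991).

An **efficient source** is a sequence $(p_n)$ of distributions over sentences, sampled by one randomized algorithm whose running time has second moment polynomial in $n$.

A polynomial-time function is **one-way** if every family of polynomial-size circuits finds a preimage of its value on a random input with only **negligible** probability, that is, probability eventually below every inverse polynomial. We use three known results.

* **(F1)** If one-way functions exist, there is a polynomial-time generator $g:\{0,1\}^n\to\{0,1\}^{2n}$ whose output on a uniform seed is distinguished from a uniform string by polynomial-size circuits with only negligible advantage (Håstad et al., 1999).
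* **(F2)** Suppose a randomized oracle, given uniform $a\in\{0,1\}^n$, returns the inner product $\langle a,x\rangle$ modulo 2 with probability at least $(1+\eta)/2$. In time polynomial in $n/\eta$ one can compute a list that contains $x$ with probability at least $1-2^{-n}$ (Goldreich and Levin, 1989).
* **(F3)** Suppose one-way functions do not exist. For every polynomial-time $f$ and polynomial $P$ there are randomized polynomial-size circuits $I$ such that, for infinitely many $k$ and uniform $x\in\{0,1\}^k$, the pairs $(x,f(x))$ and $(I(f(x)),f(x))$ are within total variation $1/P(k)$ (Impagliazzo and Luby, 1989).

## 3 Estimation of autoregressive models

We first recall the guarantee for grammars; compare (Chi, 1999). Suppose a PCFG is estimated by relative frequency from a distribution over derivations with finite expected rule counts. This covers tree banks, as well as steps of expectation maximization. Let $\nu$ be the row vector of expected nonterminal counts, $M$ the expectation matrix of the estimated grammar, and $e_S$ the unit vector of the start symbol. Every occurrence of a nonterminal is either the root or a child, so $\nu=e_S+\nu M$.

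The expected counts under the estimated grammar form the least nonnegative solution of this equation, and so are at most $\nu$. Its expected sentence length is therefore at most the mean length $L$ of the data. Hence

$$\mu_T\le L/T. \tag{3}$$

We compare (3) with two estimators for autoregressive models.

The first places no restriction on architecture. A model is a deterministic program that, on any input $u$, outputs $q(\cdot\,|\,u)$ as three finite binary fractions. We write $|q|$ for its length in bits and $\mathrm{time}(q,u)$ for its running time.

Programs run on a stored-program random-access machine, with read-only input of known length. Including a program as a subroutine, calling it on the unchanged input and passing on its output add only a constant to length and time. The same copy of the subroutine can also be run on another input under a clock, with polylogarithmic slowdown.

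For $\lambda>0$ define

$$J(q,w)=-\ln q(w)+\lambda\Big(|q|+\sum_{u\text{ prefix of }w}\mathrm{time}(q,u)\Big). \tag{4}$$

A **$\lambda$-estimate** is a program for which $\widehat E\,J(q,w)$ is within $\lambda$ of the infimum over all programs. We use corpora of $N\ge\lambda^{-2}$ independent sentences. Decreasing $\lambda$ thus allows larger models and more computation, and requires more data.

The second estimator is ordinary maximum likelihood over a class $\mathcal N_{n,s}$ of **recurrent networks**. Such a network has at most $s$ ordered units, each linear or rectified linear, evaluated on a start symbol and then once per input symbol. A unit may read the current symbol, earlier units, and all units at the previous step. Weights and values are signed fixed-point numbers with $n$ bits on each side of the point, and results are rounded and clipped to this format. The softmax of three designated units gives $q(\cdot\,|\,u)$. There are $2^{O(ns^2)}$ such networks.

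The analysis of $\lambda$-estimates will involve a horizon $n^c$, with $c$ a positive integer, and a bound $\lambda\ge n^{-d}$. We write $\mathrm{poly}$ for a power of $n$ whose exponent may depend on the source and on $c$, but not on $d$. The next lemma turns any proposed modification of a model into a constraint on the estimates.

**Lemma 1** *Let $p$ have mean length at most $\mathrm{poly}$. Suppose that, before the corpus is drawn, we attach to each program $q$ at most $\mathrm{poly}$ pairs $(q',\varphi)$, where $q'$ is a program, $|\varphi|\le n$, and*

$$J(q,w)-J(q',w)\ \ge\ \varphi(w)-\lambda\cdot\mathrm{poly}\cdot(|w|+1) \tag{5}$$

*whenever $p(w)q(w)>0$. With probability at least $1-2/n$, every function $\varphi$ attached to a $\lambda$-estimate satisfies $E_p\,\varphi\le\mathrm{poly}\cdot\sqrt\lambda$.*

*Proof.* With probability at least $1-1/n$, the mean length of the corpus is at most $\mathrm{poly}$. Comparison with the constant model $(\frac14,\frac14,\frac12)$ then gives $|q|\le\mathrm{poly}/\lambda$ for every estimate. Averaging (5) gives $\widehat E\varphi\le\lambda\cdot\mathrm{poly}$.

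There are at most $2^{\mathrm{poly}/\lambda}$ programs of this length. By Hoeffding's inequality, with probability at least $1-1/n$ all their attached functions satisfy

$$E_p\varphi-\widehat E\varphi\le\mathrm{poly}/\sqrt{\lambda N}\le\mathrm{poly}\cdot\sqrt\lambda. \qquad\blacksquare$$

## 4 Certification

Fix a generator $g$ as in (F1). A **block** is a string

$$y\;a_1b_1\;a_2b_2\cdots a_{2n}b_{2n},$$

with $|y|=2n$, $|a_j|=n$ and $|b_j|=1$. Its length is $B=2n(n+2)$. A **noise block** is uniformly random. A **signal block** is obtained by choosing $x\in\{0,1\}^n$ and all $a_j$ uniformly, and setting $y=g(x)$ and $b_j=\langle a_j,x\rangle$. Revealing a preimage gradually through hash bits is a device familiar from (Haitner et al., 2010).

A block is **final** if the equations $\langle a_j,x\rangle=b_j$ have a unique solution $x$, and $g(x)=y$. This can be tested in polynomial time. A signal block is final except with probability at most $2^{-n}$. A noise block has $y$ in the range of $g$ with probability at most $2^{-n}$.

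Suppose a test rarely fires on noise, but fires on part of a signal block. We show that one can then almost always prove that $y$ is in the range of $g$. The proof is a stopped version of the hybrid argument of (Yao, 1982).

**Lemma 2** *There are a constant $C_0$ and a randomized oracle algorithm with the following properties. Its input is $\eta\in(0,1)$ and a string $u=vz$, where $|z|=i<B$. Its oracle is a Boolean function $D$ on strings of length $|u|$. It takes at most $(n/\eta)^{C_0}$ steps, counting a query as one step, and it accepts only if $z$ begins with a string in the range of $g$.*

*Suppose further that $D$ has circuits of size polynomial in $n$, that $v$ is uniform, and that $z$ is a prefix of an independent signal block. Then, for uniform $U$,*

$$\Pr[D(u)=1\text{ and the algorithm rejects}]\le\Pr[D(U)=1]+2n\eta+\mathrm{negl}, \tag{6}$$

*where $\mathrm{negl}$ is negligible.*

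*Proof.* If $i<2n$ the algorithm rejects, and (6) follows from (F1). Otherwise, let $k\le2n$ be the number of complete pairs $a_jb_j$ in $z$. Let $u_j$ be the prefix of $u$ ending with the $j$-th pair, with $u_0=vy$.

For each $j<k$ the algorithm forms the following predictor. Given $a$, choose a uniform bit $b$, extend $u_jab$ by uniform bits to length $|u|$, and query $D$. Return $b$ if the answer is 1, and a fresh uniform bit otherwise. The algorithm applies (F2) to each predictor. It accepts if some listed $x'$ satisfies $g(x')=y$.

Let $V(u')$ be the probability that $D$ is 1 on a uniform extension of $u'$, and put

$$F_j(a)=\tfrac12\big(V(u_ja0)-V(u_ja1)\big),\qquad \delta_j=E_a\,(-1)^{\langle a,x\rangle}F_j(a).$$

The $j$-th predictor returns $\langle a,x\rangle$ with probability $(1+\delta_j)/2$. So if some $\delta_j$ exceeds $\eta$, the algorithm accepts with probability at least $1-2^{-n}$.

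Since $V(u_jab)=V(u_ja)+(-1)^bF_j(a)$, we also have

$$E\,[V(u_{j+1})\mid x,u_j]=V(u_j)+\delta_j. \tag{7}$$

Let $K$ be the first $j<k$ with $\delta_j>\eta$, or $k$ if there is none. This is a stopping time, so (7) gives $E\,V(u_K)\le E\,V(u_0)+2n\eta$. The bits of $u$ after $u_k$ are uniform. Therefore

$$\Pr[D(u)=1,\ K=k]=E\,[V(u_k)\mathbf 1_{K=k}]\le E\,V(u_0)+2n\eta.$$

Finally, (F1) gives $E\,V(u_0)\le\Pr[D(U)=1]+\mathrm{negl}$. ∎

## 5 Lost mass

We now define the source. Take $C_0$ to be an integer, and set

$$C=C_0+1,\qquad\alpha=\frac1{4C+6},\qquad R=n^{6/\alpha}.$$

For $r\ge1$, let $\pi_r$ be the power of two in $[\,4/(R+r),\,8/(R+r))$. For large $n$, the source $p_n$ emits independent blocks, the $r$-th being a signal block with probability $\pi_r$ and a noise block otherwise. It stops after the first final block.

Block $r$ is final with probability at least $3/(R+r)$. The probability of emitting more than $r$ blocks is therefore at most $((R+1)/(R+r+1))^3$, and the source is efficient. In the other direction,

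$$\omega_r=\prod_{j<r}(1-\pi_j)\ \ge\ \Big(\frac R{R+r}\Big)^{16}. \tag{8}$$

The sentence lengths of this source are easy to imitate: emit uniform bits, and stop after block $r$ with probability $\pi_r$. The next lemma shows that estimates do not do this.

Let $e=(\frac12,\frac12,0)$ be the distribution of a uniform bit. For a uniform string $U_t$ of length $t$, put

$$\varepsilon_t(q)=E\;h^2\big(q(\cdot\,|\,U_t),\,e\big).$$

A bound of order $\pi_r$ on this quantity would be compatible with stopping at the correct rate. We need a higher power of $\pi_r$.

**Lemma 3** *For every $c$ there is $d_0$ such that the following holds for every $d\ge d_0$, all large $n$, all $\lambda\in[n^{-d},n^{-d_0}]$ and all $N\ge\lambda^{-2}$. With probability at least $1-2/n$ over a corpus from $p_n$, every $\lambda$-estimate satisfies*

$$\varepsilon_t(q)=O\big(n\,\pi_r^{1+\alpha}\big)\qquad\text{for all }t<n^c,$$

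*where $r=\lfloor t/B\rfloor+1$ and the implied constant is absolute.*

*Proof.* Fix a program $q$ and a position $t$, and write $\pi=\pi_r$ and $\varepsilon=\varepsilon_t(q)$. Let $\eta$ be the power of two in $[\pi^\alpha,2\pi^\alpha)$, and let $\tau=\lceil\sqrt\pi/\lambda\rceil$. For large $d_0$ and $n$ we have

$$\eta\le1/n,\qquad\sqrt\pi\le\eta^{2C+3},\qquad t\le\tau\le2\sqrt\pi/\lambda. \tag{9}$$

We attach two modifications to $q$, each changing its output only on inputs of length $t$, and apply Lemma 1 to all these pairs at once. For a sentence $w$ with $|w|\ge t$, let $u$ be its prefix of length $t$ and $\sigma$ the next symbol of $w\#$. Both attached functions will be zero when $|w|<t$ and nonnegative when $|w|=t$. We repeatedly use

$$\ln\frac{q'(\sigma|u)}{q(\sigma|u)}\ \ge\ 2-2\sqrt{\frac{q(\sigma|u)}{q'(\sigma|u)}}. \tag{10}$$

If $q'(\cdot\,|\,u)=e$, the right side is at least $-1$, and its mean over uniform $u$ and $\sigma$ is $\varepsilon$.

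Up to events of negligible probability, the final blocks are exactly the signal blocks, and no noise block begins with a string in the range of $g$. Up to negligible error, sentences longer than $t$ therefore fall into two cases.

* In the *noise case*, of probability $\omega_r(1-\pi)$, the string $u\sigma$ is uniform.
* In the *signal case*, of probability $\omega_r\pi$, the string $u$ is distributed as in Lemma 2.

After division by $\omega_r$, the error from Lemma 1 and from the negligible events is at most $(\mathrm{poly}\cdot\sqrt\lambda+\mathrm{negl})/\omega_r$. By (8), we can choose $d_0$ so that this is at most $\pi\eta$ for all $t<n^c$ and large $n$.

*First modification.* On inputs of length $t$, the program $q'$ does not call $q$. It stops if $u$ consists of complete blocks and the last is final, and otherwise it outputs $e$. Then (5) holds with

$$\varphi(w)=2-2\sqrt{q(\sigma|u)/q'(\sigma|u)}+\lambda\min\{\mathrm{time}(q,u),\tau\}.$$

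If $q$ is an estimate, Lemma 1 gives

$$(1-\pi)\big(\varepsilon+\lambda E\min\{\mathrm{time}(q,U_t),\tau\}\big)-\pi\le\pi\eta.$$

Consequently

$$\varepsilon\le4\pi,\qquad\Pr[\mathrm{time}(q,U_t)>\tau]\le4\sqrt\pi. \tag{11}$$

Call $u$ **flat** if both $q(0|u)$ and $q(1|u)$ are at least $(1-\eta)/2$. This can be read from the leading bits of the output. If $u$ is not flat, then $h^2(q(\cdot\,|\,u),e)\ge\eta^2/8$. Hence

$$\Pr[U_t\text{ is not flat}]\le8\varepsilon/\eta^2. \tag{12}$$

Define $D(u)=1$ if $\mathrm{time}(q,u)>\tau$ or $u$ is not flat. This test needs only $\tau$ steps of $q$. For estimates, which have length at most $\mathrm{poly}/\lambda$, it therefore has polynomial-size circuits. By (9), (11) and (12), an estimate satisfies

$$\Pr[D(U_t)=1]\le4\sqrt\pi+32\pi/\eta^2\le36\eta. \tag{13}$$

*Second modification.* Take the algorithm of Lemma 2 with oracle $D$. Fix its random bits so as to minimize the probability $f$ on the left of (6). They occupy at most $\mathrm{poly}$ bits, and their choice does not depend on the corpus. For an estimate, (13) gives $f=O(n\eta)$.

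For large $n$, a query to $D$ costs at most $n\tau$ steps. By (9), one run of the algorithm thus increases (4) by at most

$$\lambda\,(n/\eta)^C\,\tau\ \le\ 2\sqrt\pi\,\eta^{-2C}\ \le\ 2\eta^3. \tag{14}$$

On inputs of length $t$, the new program $q'$ again stops after a final block. Otherwise it runs $q$ to completion. If $u$ is flat, it outputs $e$. If $u$ is not flat, it runs the algorithm, passing on the output of $q$ in case of acceptance and outputting $e$ in case of rejection. By (10) and (14), condition (5) holds with

$$\varphi(w)=2-2\sqrt{q(\sigma|u)/q'(\sigma|u)}-2\eta^3\cdot\mathbf 1[\text{the algorithm is run}],$$

where the ratio is read as 1 when the output of $q$ is passed on.

In the noise case the algorithm never accepts, so $q'$ outputs $e$. By (12), the mean of $\varphi$ is then at least $\varepsilon-16\eta\varepsilon\ge\varepsilon/2$.

In the signal case, consider the right side of (10). If $u$ is flat, it is at least $2-2\sqrt{1+\eta}\ge-\eta$. If the algorithm is run and accepts, it is zero. Otherwise it is at least $-1$. This last event implies that $D(u)=1$ and the algorithm rejects, so it has probability at most $f$.

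For an estimate, Lemma 1 now gives

$$(1-\pi)\,\varepsilon/2\ \le\ \pi(\eta+2\eta^3+f)+\pi\eta\ =\ O(n\pi\eta).$$

Since $\eta<2\pi^\alpha$, the lemma follows. ∎

**Theorem 1**

*(a) If one-way functions exist, there is an efficient source $(p_n)$ with the following property. For every $c$ there is $d_0$ such that, for every $d\ge d_0$, all large $n$, all $\lambda\in[n^{-d},n^{-d_0}]$ and all $N\ge\lambda^{-2}$, with probability at least $1-2/n$ every $\lambda$-estimate satisfies*

$$\mu_{n^c}(q)\ge1-1/n.$$

*(b) If one-way functions do not exist, then for every efficient source there are $d_0$ and infinitely many $n$ such that, for all $\lambda\le n^{-d_0}$ and $N\ge\lambda^{-2}$, with probability at least $1-3/n$ every $\lambda$-estimate is within total variation $1/n$ of $p_n$.*

*Hence a source as in (a) exists if and only if one-way functions exist.*

*Proof.* For (a), let $T=n^c$. Lemma 3 gives

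$$S=\sum_{t<T}\varepsilon_t(q)=O\Big(nB\sum_{r\ge1}\pi_r^{1+\alpha}\Big)=O(n^3R^{-\alpha})=O(n^{-3}).$$

By Appendix A, the first $T$ symbols generated by $q$ are within total variation $7S+2\sqrt S\le1/n$ of $T$ uniform bits. In particular, they contain no end marker with probability at least $1-1/n$.

For (b), Appendix B provides, for infinitely many $n$, a program $q^\circ$ of polynomial length and polynomial time per symbol with $\mathrm{KL}(p_n\|q^\circ)\le n^{-10}$. The negative part of $\ln(p_n/q^\circ)$ has expectation at most the total variation distance between the two distributions. By Pinsker's inequality, the positive part therefore has expectation $O(n^{-5})$.

Apply Markov's inequality to this positive part and to the running time of $q^\circ$. With probability at least $1-2/n$, every estimate satisfies

$$\widehat E\ln\frac{p_n(w)}{q(w)}+\lambda|q|\ \le\ O(n^{-4})+\lambda\cdot\mathrm{poly}.$$

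Now apply (2) with $e^{-k(q)}=\frac12\,4^{-|q|}$ and $\delta=1/n$. For large $d_0$ this gives $1-A(p_n,q)=O(n^{-4})$, which proves (b).

For the last assertion, choose $c$ with $\mu_{n^c}(p_n)\le1/n$. The conclusion of (b) then gives $\mu_{n^c}(q)\le2/n$, which excludes the property in (a). ∎

The parameter $n$ can be absorbed into the source. We then get one distribution on which more data leads to longer output. For an estimated grammar, the expected length stays below the corpus mean.

**Theorem 2** *Assume that one-way functions exist. There are a constant $\theta>0$ and a distribution $p$, sampled by an algorithm whose running time has finite second moment, with the following property. With probability tending to one as $N\to\infty$, every $N^{-1/2}$-estimate from $N$ sentences of $p$ has expected sentence length at least $N^\theta$.*

*Proof.* Let $\beta$ be a large integer. The source first writes $4\beta$ ones. After $j\ge4\beta$ ones, it writes 0 with probability equal to the power of two in $[\beta/j,2\beta/j)$, and another 1 otherwise. After the header $1^n0$ it appends a sentence from $p_n$.

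This header has probability $\rho_n=O(n^{-\beta})$, so the second moment is finite for large $\beta$. Also $\rho_n\ge n^{1-c}$ for some integer $c$ and all large $n$. Take $d_0$ sufficiently large for this $c$, and let $n=\lfloor N^{1/(2d_0)}\rfloor$. Then $\lambda=N^{-1/2}$ lies in $[n^{-d_0-1},n^{-d_0}]$ for large $N$.

Apply the two modifications of Lemma 3 only to inputs that begin with $1^n0$, counting positions from the end of the header. The proof is unchanged, except that $\omega_r$ becomes $\rho_n\omega_r$, which is still at least $1/\mathrm{poly}$. So after this header, an estimate continues for at least $n^c$ symbols with probability at least $1-1/n$.

For each $j\le n$, attach one more modification, which replaces $q(\cdot\,|\,1^j)$ by $p(\cdot\,|\,1^j)$. Let $\varphi$ be the right side of (10) on sentences beginning with $1^j$, and zero elsewhere. Then $|\varphi|\le n$, and Lemma 1 gives

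$$h^2\big(q(\cdot\,|\,1^j),\,p(\cdot\,|\,1^j)\big)\le\mathrm{poly}\cdot\sqrt\lambda/\rho_n\le n^{-6}.$$

Each symbol of the header has conditional probability at least $1/n$ under $p$. Hence $q$ gives the header probability at least $(1-n^{-2})^{n+1}\rho_n\ge\rho_n/2$. Its expected length is therefore at least $\rho_nn^c/4\ge n/4$. ∎

We turn to networks of fixed size, estimated without any penalty. The proof uses the fact that, at most sizes, a few extra units cannot reduce the loss by much. This idea was used for calibration in (Błasiok et al., 2024).

**Theorem 3** *Assume that one-way functions exist. For every $c$ there is $k$ such that, for every $d$ and all large $n$, the following holds for all but at most $n^k$ of the sizes $s\le n^d$. There is a corpus of polynomial size, with mean sentence length at most $3n+1$, on which every maximum likelihood estimate $q\in\mathcal N_{n,s}$ satisfies $\mu_{n^c}(q)\ge1-1/n$.*

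*Proof.* Let $T=n^c$ and $\epsilon=n^{-3}/T$. Let $M$ be a sufficiently large power of $n$, depending on $c$ and $d$.

For a network $q$ and a string $y$ of length $2n$, let $q[y]$ be the probability that generation begins with $y$. Put $\psi_q(y)=\ln(2^{2n}q[y]+2^{-n})$. This function has absolute value $O(n)$, and polynomial-size circuits approximate it with negligible error. By Jensen's inequality, its mean on uniform $y$ is at most $2^{-n}$. By (F1), its mean on $y=g(x)$ is at most negligible.

By Hoeffding's inequality, we can therefore fix a corpus $\mathcal C_0$ of $(T-1)M$ sentences of the form $g(x)x$ on which $\psi_q$ averages at most $\epsilon$ for every $q\in\mathcal N_{n,n^d}$. Let $H(q)$ be the average of $-\ln q(w)$ over $\mathcal C_0$, and let $\ell(s)$ be its minimum over $\mathcal N_{n,s}$.

The **guarded version** $\gamma$ of a network $q$ is the following model. It emits $2n$ uniform bits $y$. It then emits $n$ bits $z$, using the next-symbol probabilities of $q$ normalized over $\{0,1\}$. If $g(z)=y$ it stops, and otherwise it emits $T$ zeros and stops. By the choice of $\mathcal C_0$, and because a uniform $y$ rarely has a preimage,

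$$H(\gamma)\le H(q)+\epsilon,\qquad\mu_T(\gamma)\ge1-2^{-n}. \tag{15}$$

There is a network $\tilde\gamma$ with $\tilde\gamma(w)\ge(1-2^{-n})\gamma(w)$ for all $w$, having $\Delta$ more units than $q$. Here $\Delta$ is polynomial in $n$ and independent of $s$ and $d$. To build it, add a counter, a shift register and a circuit for $g$. A constant number of further units subtract the larger of the two bit logits from both, and overwrite logits by zero or by the most negative representable value as required.

The function $\ell$ is nonnegative and nonincreasing, and $\ell(3)\le(3n+1)\ln3$. The differences $\ell(s-\Delta)-\ell(s)$ therefore sum to $O(n\Delta)$. So all but $O(n\Delta/\epsilon)$ sizes satisfy $s\ge\Delta+3$ and $\ell(s-\Delta)-\ell(s)\le\epsilon$. This determines $k$.

Fix such a size, and let $\gamma$ be the guarded version of a network attaining $\ell(s-\Delta)$. Then $\tilde\gamma\in\mathcal N_{n,s}$ and $H(\gamma)\le\ell(s)+2\epsilon$. By (2), we can fix a corpus $\mathcal C_1$ of $M$ sentences drawn from $\gamma$ such that all $q\in\mathcal N_{n,s}$ satisfy

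$$1-A(\gamma,q)\le\tfrac12\,\widehat E_{\mathcal C_1}\ln\frac{\gamma(w)}{q(w)}+n^{-3}. \tag{16}$$

The union of $\mathcal C_0$ and $\mathcal C_1$ has mean length at most $3n+1$. If $q$ maximizes its likelihood, comparison with $\tilde\gamma$ gives

$$(T-1)\big(H(q)-H(\gamma)\big)+\widehat E_{\mathcal C_1}\ln\frac{\gamma(w)}{q(w)}\le T\,2^{1-n}.$$

Since $H(q)\ge\ell(s)$, the second term on the left is at most $3T\epsilon=3n^{-3}$. By (16), $q$ is within total variation $O(n^{-3/2})$ of $\gamma$. The theorem now follows from (15). ∎

## 6 Conclusions

For grammars, likelihood controls the length of generated sentences however badly the model fits. We have shown that, if one-way functions exist, this control can fail completely for autoregressive models, even on data whose lengths are easy to imitate. For estimation over all programs with the penalty (4), one-way functions are also necessary for this failure on efficient sources. The failure occurs at the optimum of the objective, so better optimization does not remove it.

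Our results have limits. They concern mass lost beyond polynomial horizons, and do not assert that generation literally runs forever. The sources are artificial, and we make no claim about the models that gradient descent finds on natural text. Theorems 1 and 2 charge for average running time, with each prefix processed separately, and Lemma 3 relies on this to afford its rare calls to the certification algorithm. Theorem 3 allows only a fixed amount of computation per symbol, but its corpus depends on the size of the network. We do not know whether one efficient source forces the same loss of mass for recurrent networks of all sufficiently large polynomial sizes.

## A From next-symbol distances to total variation

Bounds of the following kind are known; see (Jayram, 2009). We prove the version used in Theorem 1.

Let $X_1,\dots,X_T$ be uniform bits, and put $\xi_t=\sqrt{2q(X_{t+1}|X_1\cdots X_t)}$ for $t<T$. Let $h_t^2=h^2(q(\cdot\,|\,X_1\cdots X_t),e)$, so that $S=\sum_tE\,h_t^2$. Given the preceding bits, $1-\xi_t$ has mean $h_t^2/2$ and second moment at most $h_t^2$. By orthogonality of martingale differences,

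$$E\sum_t(1-\xi_t)^2\le S,\qquad E\,\Big|\sum_t(1-\xi_t)\Big|\le S/2+\sqrt S.$$

With probability at least $1-4S$, all $\xi_t$ are at least $1/2$. On this event $-\ln\xi_t\le(1-\xi_t)+(1-\xi_t)^2$, and so

$$\prod_t\xi_t^2\ \ge\ 1-2\Big|\sum_t(1-\xi_t)\Big|-2\sum_t(1-\xi_t)^2.$$

The total variation distance between the first $T$ symbols of $q$ and uniform bits equals $1-E\min\{1,\prod_t\xi_t^2\}$. It is therefore at most $7S+2\sqrt S$.

## B Approximation without one-way functions

We construct the program $q^\circ$ used in Theorem 1(b). The use of inversion for extrapolation goes back to (Impagliazzo and Levin, 1990).

Let $\epsilon=n^{-11}$. By the second moment bound, there is a polynomially bounded power of two $T$ with $\sum_{t\ge T}p_n(|w|\ge t)\le\epsilon$. Let $\nu=\epsilon/T$. Cut the sampler off after polynomially many steps, so that its distribution changes by at most $\nu^2$ in total variation.

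Let $f$ map the sampler's random bits and an index $t<T$ to the pair consisting of $t$ and the first $t$ symbols of $w\#\#\cdots$. We define $f$ on all input lengths by using the largest $n$ for which there are enough bits, and ignoring the surplus.

For infinitely many $n$, (F3) gives an inverter with error at most $\nu^2$. Given a prefix $u$, run the inverter, run the sampler on the resulting bits, and read off the next symbol. This defines a distribution $\tilde q(\cdot\,|\,u)$. Its total variation distance from $p_n(\cdot\,|\,u)$ is $O(\nu^2)$ on average over $t<T$ and over prefixes drawn from $p_n$.

Estimate $\tilde q(\cdot\,|\,u)$ to within $\nu$ by repeated sampling. With polynomially many repetitions, one fixed choice of random bits works for all $u$ shorter than $T$. Adjust the result by $O(\nu)$ to a distribution $q^\circ(\cdot\,|\,u)$ whose entries are binary fractions of value at least $\nu$. On longer inputs, let $q^\circ$ output $(\frac14,\frac14,\frac12)$.

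The Kullback-Leibler divergence is at most the $\chi^2$ divergence. The first $T$ positions thus contribute $O(\nu^2/\nu)$ each on average, and the remaining positions contribute at most $\epsilon\ln4$ in total. By the chain rule,

$$\mathrm{KL}(p_n\|q^\circ)=O(T\nu+\epsilon)\le n^{-10}$$

for all large $n$ in the infinite set above.

## References

D. Alvarez-Melis, V. Garg, and A. T. Kalai. 2022. Are GANs overkill for NLP? In *Advances in Neural Information Processing Systems 35*.

A. R. Barron and T. M. Cover. 1991. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054.

J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, and P. Nakkiran. 2024. Loss minimization yields multicalibration for large neural networks. In *Proc. of ITCS*.

X. Cao and S. S. Vempala. 2025. Provable long-range benefits of next-token prediction. arXiv preprint.

R. Chaudhuri, S. Pham, and O. N. Garcia. 1983. Solution of an open problem on probabilistic grammars. *IEEE Transactions on Computers*, 32(8):748–750.

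Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. 2018. Recurrent neural networks as weighted language recognizers. In *Proc. of NAACL-HLT*.

Z. Chi. 1999. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 25(1):131–160.

Z. Chi and S. Geman. 1998. Estimation of probabilistic context-free grammars. *Computational Linguistics*, 24(2):299–305.

R. Cotterell. 2026. Surprisal theory is tautological (without rational grounding). arXiv:2607.21574.

L. Du, L. Torroba Hennigen, T. Pimentel, C. Meister, J. Eisner, and R. Cotterell. 2023. A measure-theoretic characterization of tight language models. In *Proc. of ACL*.

O. Goldreich and L. A. Levin. 1989. A hard-core predicate for all one-way functions. In *Proc. of STOC*.

I. Haitner, O. Reingold, and S. Vadhan. 2010. Efficiency improvements in constructing pseudorandom generators from one-way functions. In *Proc. of STOC*.

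J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. 1999. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396.

R. Impagliazzo and L. A. Levin. 1990. No better ways to generate hard NP instances than picking uniformly at random. In *Proc. of FOCS*.

R. Impagliazzo and M. Luby. 1989. One-way functions are essential for complexity based cryptography. In *Proc. of FOCS*.

T. S. Jayram. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. In *Proc. of APPROX-RANDOM*.

A. T. Kalai, O. Nachum, S. S. Vempala, and E. Zhang. 2025. Why language models hallucinate. arXiv:2509.04664.

C.-C. Lin, A. Jaech, X. Li, M. R. Gormley, and J. Eisner. 2021. Limitations of autoregressive models and their alternatives. In *Proc. of NAACL-HLT*.

M.-J. Nederhof and G. Satta. 2006. Estimation of consistent probabilistic context-free grammars. In *Proc. of HLT-NAACL*, pages 343–350.

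D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, and D. J. Foster. 2025. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. In *Proc. of COLT*.

S. Ross and J. A. Bagnell. 2010. Efficient reductions for imitation learning. In *Proc. of AISTATS*.

J.-A. Sánchez and J.-M. Benedí. 1997. Consistency of stochastic context-free grammars from probabilistic estimation based on growth transformations. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 19(9):1052–1055.

S. Welleck, I. Kulikov, J. Kim, R. Y. Pang, and K. Cho. 2020. Consistency of a recurrent language model with respect to incomplete decoding. In *Proc. of EMNLP*.

C. S. Wetherell. 1980. Probabilistic languages: A review and some open questions. *Computing Surveys*, 12(4):361–379.

A. C. Yao. 1982. Theory and applications of trapdoor functions. In *Proc. of FOCS*.
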